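\documentclass[10pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=27mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\idef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\Nor}{\mathsf{N}}

\begin{document}

\title{A Second Moment Theorem for Renewal-Reward Processes\\ with Independent, Non-Identically Distributed Cycles}
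\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a renewal-reward process with vector rewards whose cycles are independent but may all have different laws. We assume mean cycle lengths bounded away from zero, bounded second moments, and Lindeberg's condition. Such a process need not be asymptotically normal, even when only two laws are used.

We prove that the covariance curve alone decides the matter. The reward vector at time $t$, centred and divided by $\sqrt t$, converges in distribution if and only if its covariance matrix converges, and the limit is then normal. If moments of some order $p>2$ are bounded and the covariance curve is $Ct+O(t^{1-\eta})$ with $\eta>0$, the Wasserstein error is $O((\log t)^{-1/2})$, and this order cannot be improved. For finitely many laws with limiting frequencies, and a positive average variance of the cycle lengths, we give an explicit necessary and sufficient condition for the central limit theorem. Under a non-lattice assumption this condition is also equivalent to Blackwell's renewal theorem. These results solve a problem posed by Patch, Nazarathy and Taimre.
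\end{abstract}

\section{Introduction}

Cumulative quantities in reliability, insurance and queueing models are often built from independent cycles, each of which has a duration and brings a vector of costs. The classical theory takes the cycles to be identically distributed, which is not always natural. Consider a machine that works through a prescribed list of jobs of several kinds, each job consuming random amounts of time, energy and material. Its cycles are independent, but their laws are dictated by the list. We ask when the totals accumulated by such a system are asymptotically normal.

Let $\bZ_n=(T_n,\bX_n)$, $n\ge1$, be independent random vectors, which we call \emph{cycles}. Here $T_n\ge0$ is the length of the $n$-th cycle and $\bX_n\in\mathbb R^L$ is its reward. The coordinates of $\bZ_n$ may be dependent, and its law may vary with $n$. Put $S_0\idef0$, $S_n\idef T_1+\dots+T_n$ and $N(t)\idef\min\{n:S_n>t\}$. The renewal-reward process and its \emph{covariance curve} are
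\[
\bR(t)\idef\sum_{n=1}^{N(t)-1}\bX_n
\qquad\text{and}\qquad
V(t)\idef\Cov\big(\bR(t)\big).
\]
Our basic assumption is that
\begin{equation}\label{eq:lind}
\inf_n\E T_n>0,\qquad \sup_n\E|\bZ_n|^2<\infty,\qquad
\frac1n\sum_{k=1}^n\E\big[|\bZ_k|^2;\,|\bZ_k|>\varepsilon\sqrt n\,\big]\to0\quad\text{for all }\varepsilon>0 .
\end{equation}
It holds, for instance, if the laws are taken in any order from a finite set of square integrable laws with positive mean lengths.

For i.i.d.\ cycles the central limit theorem (CLT) for $\bR(t)$ goes back to Smith \cite{smith1955}; see \cite{gut,janson} for modern accounts. Under further regularity, Brown and Solomon \cite{brown} for $L=1$, and Patch, Nazarathy and Taimre \cite{patch} for general $L$, showed that $V(t)=Ct+D+o(1)$. The latter authors proposed a normal approximation with covariance $Ct+D$. They ended with an open problem: to extend to univariate or multivariate rewards the CLT of Sp\u{a}taru \cite{spataru}, which concerns a counting process with finitely many inter-arrival laws.

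Besides \cite{spataru}, the closest result we know is due to Goldsheid \cite[Theorem 4]{goldsheid}. He derived the quenched CLT for a transient walk in an ergodic environment by inverting a sum of independent hitting times. His sufficient condition asks that their means average out over windows of length of order $\sqrt n$. Hew \cite{hew} proved a CLT for alternating renewal processes whose reward rate varies on the scale of the whole horizon.

The main contribution of this paper is a necessary and sufficient condition for the CLT that involves only second moments. For non-identically distributed cycles, both the CLT and the linear growth of $V(t)$ can fail. We prove that under \eqref{eq:lind} they can only fail together:
\[
\frac{\bR(t)-\E\bR(t)}{\sqrt t}\ \text{ converges in distribution}
\quad\Longleftrightarrow\quad
\frac{V(t)}{t}\ \text{ converges},
\]
and the limit law is necessarily normal. We call this a second moment theorem, by analogy with the fourth moment theorem of Nualart and Peccati \cite{nualart}. With bounded moments of some order $p>2$, we bound the error of the normal approximation in terms of the covariance curve, and show that the order of the bound is attained. For finitely many laws with limiting frequencies and non-degenerate cycle lengths, we show that a condition of Goldsheid's type is both necessary and sufficient, and we identify the centring and the limiting covariance.

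The reason behind these results is the following. For times within $O(\sqrt t)$ of $t$, the rescaled process is close in law to $\bg(x+\xi)$ plus independent normal noise. Here $\xi$ is standard normal, $x$ is rescaled time, and $\bg$ is a Lipschitz function that records the order of the cycles. The key step is to prove that $\Var g(x+\xi)$ is constant in $x$ only for affine $g$, and to give this fact a sharp quantitative form. Characterizations of linear maps as those that preserve normality are classical (see Ghosh \cite{ghosh}), but here nothing is assumed about the law of $g(x+\xi)$ beyond its variance.

Section~\ref{sec:main} states the results, and Section~\ref{sec:numeric} illustrates them with two examples. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:outlook} lists some remaining questions.

\section{Main Results}\label{sec:main}

Write $V_i(t)\idef\Var R_i(t)$ for $i=1,\dots,L$, and set
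\[
m_n\idef\E S_n,\qquad n(t)\idef\min\{n:m_n>t\},\qquad \sigma_t^2\idef\Var S_{n(t)} .
\]
Let $\bA:\mathbb R\to\mathbb R^L$ vanish on $(-\infty,0]$, take the value $\sum_{k\le n}\E\bX_k$ at $m_n$, and be linear between consecutive $m_n$. Thus $\bA$ plots mean reward against mean elapsed time. It is Lipschitz under \eqref{eq:lind}.

Normal laws are allowed to be degenerate, and $\Rightarrow$ denotes convergence in distribution. The Wasserstein distance $d_2$ between two laws is the least $L^2$ distance between random vectors with those laws. We measure the error of the normal approximation by
\[
\rho(t)\idef t^{-1/2}\,d_2\Big(\bR(t),\ \Nor\big(\E\bR(t),V(t)\big)\Big).
\]

\begin{theorem}\label{thm1}
Under \eqref{eq:lind}, the following are equivalent as $t\to\infty$.
\begin{itemize}
\item[(a)] $V_i(t+x\sqrt t)-V_i(t)=o(t)$ for every $x\in\mathbb R$ and every $i$.
\item[(b)] $\rho(t)\to0$.
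\item[(c)] For some non-random $\bc(t)$, the family $(\bR(t)-\bc(t))/\sqrt t$, $t\ge1$, is tight, and all its limit laws as $t\to\infty$ are normal.
\item[(d)] $\bA(t+x\sigma_t)-2\bA(t)+\bA(t-x\sigma_t)=o(\sqrt t)$ for every $x\in\mathbb R$.
\end{itemize}
Moreover, $(\bR(t)-\bc(t))/\sqrt t$ converges in distribution for some non-random $\bc(t)$ if and only if $V(t)/t$ converges to a matrix $C$. In that case $(\bR(t)-\E\bR(t))/\sqrt t\Rightarrow\Nor(\mathbf 0,C)$.
\end{theorem}

For a quantitative version we strengthen \eqref{eq:lind} to
\begin{equation}\label{eq:pmom}
\inf_n\E T_n>0\qquad\text{and}\qquad\sup_n\E|\bZ_n|^p<\infty\quad\text{for some }p>2,
\end{equation}
and we measure the local oscillation of the covariance curve by
\[
\omega(t)\idef\frac1t\Big(1+\max_i\sup_{|s-t|\le\sqrt{t\log t}}|V_i(s)-V_i(t)|\Big).
\]

\begin{theorem}\label{thm2}
Under \eqref{eq:pmom} there is a constant $K$ such that, for all large $t$ with $\omega(t)<1$,
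\begin{equation}\label{eq:rate}
\rho(t)\le\frac{K}{\sqrt{\log(1/\omega(t))}}\,.
\end{equation}
In particular, if $V(t)=Ct+O(t^{1-\eta})$ for some $\eta>0$, then $\rho(t)=O((\log t)^{-1/2})$. This order is best possible: there is a process with $L=1$, i.i.d.\ exponential cycle lengths and bounded non-random rewards for which
\[
V(t)=t+o(1)\qquad\text{and}\qquad\liminf_{t\to\infty}\rho(t)\sqrt{\log t}>0 .
\]
\end{theorem}

We add two comments. (i) By \eqref{eq:two} below, no other normal law improves on $\rho(t)$ by more than a factor of two. So, under \eqref{eq:pmom}, an expansion $V(t)=Ct+D+o(1)$ justifies a normal approximation, but guarantees only logarithmic accuracy. (ii) Theorem~\ref{thm2} also covers some sublinear variances. If $L=1$ and $V(t)=c\,t(\log t)^{-\alpha}+O(t^{1-\eta})$ with $c,\eta>0$ and $0\le\alpha<1$, then \eqref{eq:rate} gives $(R(t)-\E R(t))/\sqrt{V(t)}\Rightarrow\Nor(0,1)$. This is false for $\alpha=1$; see Section~\ref{sec:numeric}.

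We now turn to the setting of the problem in \cite{patch}. Suppose that each $\bZ_n$ is distributed as one of finitely many square integrable vectors $(T^{(j)},\bX^{(j)})$ with $\E T^{(j)}>0$, and that the proportion of type $j$ among the first $n$ cycles tends to $\pi_j$. Define
\begin{gather*}
\mu\idef\sum_j\pi_j\,\E T^{(j)},\qquad
\ba\idef\mu^{-1}\sum_j\pi_j\,\E\bX^{(j)},\\
C\idef\mu^{-1}\sum_j\pi_j\Cov\big(\bX^{(j)}-\ba\,T^{(j)}\big),\qquad
\bD_n\idef\sum_{k=1}^n\E(\bX_k-\ba\,T_k).
\end{gather*}

\begin{theorem}\label{thm3}
In this setting assume that $\sum_j\pi_j\Var T^{(j)}>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $(\bR(t)-\bc(t))/\sqrt t$ converges in distribution for some non-random $\bc(t)$.
\item[(b)] $V_i(t)/t$ converges for every $i$.
\item[(c)] $\bD_{n+\lfloor x\sqrt n\rfloor}-\bD_n=o(\sqrt n)$ for every $x>0$.
\end{itemize}
When they hold, $V(t)/t\to C$ and
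\begin{equation}\label{eq:clt}
\frac{\bR(t)-\ba\,t-\bD_{n(t)}}{\sqrt t}\Rightarrow\Nor(\mathbf 0,C).
\end{equation}
The convergence $(\bR(t)-\ba\,t)/\sqrt t\Rightarrow\Nor(\mathbf 0,C)$ holds if and only if $\bD_n=o(\sqrt n)$.

If, in addition, some type with $\pi_j>0$ satisfies $|\E e^{\ii sT^{(j)}}|<1$ for all real $s\ne0$, then (a)--(c) are also equivalent to Blackwell's theorem:
\begin{itemize}
\item[(d)] $\E\bR(t+h)-\E\bR(t)\to\ba\,h$ for every $h>0$.
\end{itemize}
\end{theorem}

Sufficient conditions for Blackwell's theorem with non-identically distributed lengths, or with weights, were given in \cite{cox,smith1961,borovkov}. Our treatment of (d) uses their method of summing a local limit theorem. When limiting frequencies do not exist, or the lengths are degenerate, Theorem~\ref{thm1} still applies.

\section{Numerical Illustration}\label{sec:numeric}

In both examples $L=1$, the $T_n$ are i.i.d.\ exponential with unit mean, and the rewards are non-random.

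First take $X_n=(-1)^{\lfloor\sqrt n\rfloor}$. There are two types, each with frequency $1/2$, and $a=0$. Since $A(k^2-1)=(-1)^{k-1}k-1$, we have $\Delta_n=O(\sqrt n)$. Let $z(\cdot)$ be the function of period $4$ with $z(u)=|u|-1$ on $[-2,2]$. As $k\to\infty$ through even integers, $A(k^2+uk)/k\to z(u)$. Lemma~\ref{lem:red} below then shows that, along $t=k^2+xk$,
\[
R(t)/\sqrt t\Rightarrow z(x+\xi)\qquad\text{and}\qquad V(t)/t\to v(x)\idef\Var z(x+\xi),
\]
with $\xi$ standard normal. The Fourier series of $z$ and $z^2$ give
\[
v(x)=\frac13+\frac4{\pi^2}\sum_{j\ge1}\frac{e^{-j^2\pi^2/2}}{j^2}\cos(j\pi x)
-\Big(\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-j^2\pi^2/8}}{j^2}\cos\frac{j\pi x}2\Big)^2,
\]
so that $v(0)\approx0.281$ and $v(1)\approx0.330$. The limit laws are bounded and non-degenerate, hence not normal, and the variance curve oscillates, as Theorem~\ref{thm1} says it must. Thus $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in Theorem~\ref{thm3}.

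The second example makes the oscillation slightly faster, so that it almost disappears from the variance curve. For $s\ge3$ let
\[
\ell(s)\idef\Big(\frac{s}{100\log s}\Big)^{1/2},\qquad
\theta(s)\idef\int_3^s\frac{\di u}{\ell(u)},\qquad
B(s)\idef\int_3^s\Big(1-\frac{\ell(u)^2}{8u}\Big)^{1/2}\di u,
\]
and let all three functions vanish for $s<3$. Take
\begin{equation}\label{eq:ex}
X_n=F(n)-F(n-1),\qquad\text{where}\quad F(s)\idef B(s)+\tfrac12\,\ell(s)\sin\theta(s).
\end{equation}
We show in Section~\ref{sec:proofs} that this is the process promised in Theorem~\ref{thm2}. Replacing $F$ by $\lfloor F\rfloor$ changes $R(t)$ by at most $1$. It therefore gives an example with finitely many types, $V(t)=t+O(\sqrt t)$, and the same logarithmic error. If instead $B$ is omitted from $F$, the same computation gives $V(t)=t/(800\log t)+o(1)$, while $2R(t)/\ell(t)$ converges in law to the sine of a uniform angle.

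\section{Proofs of Main Results}\label{sec:proofs}

Throughout, $\xi$ is a standard normal variable, $\phi$ is its density, and $\sd$ denotes standard deviation. The letter $K$ denotes constants that may change from line to line. Put $U_n\idef S_n-m_n$ and $\bW_n\idef\sum_{k\le n}(\bX_k-\E\bX_k)$.

For $t\ge1$, consider a centred normal vector with the same covariance matrix as $(U_{n(t)},\bW_{n(t)})/\sqrt t$. By regression on its first coordinate we may write it as
\begin{equation}\label{eq:gauss}
\big(-\sigma_t\,\xi/\sqrt t,\ \ \bk_t\,\xi+\bG_t\big),
\end{equation}
where $\bk_t\in\mathbb R^L$ and $\bG_t$ is centred normal and independent of $\xi$. (Take $\bk_t=\mathbf 0$ if $\sigma_t=0$.) Under \eqref{eq:lind}, $n(t)/t$ is bounded away from $0$ and $\infty$, so $\sigma_t^2/t$, $|\bk_t|$ and $\E|\bG_t|^2$ are bounded. The first lemma is an approximation of Anscombe type (compare \cite{gut}) in which $\bA$ is not linearized.

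\begin{lemma}\label{lem:red}
Under \eqref{eq:lind}, the function
\[
\delta(t)\idef\sup_{|s-t|\le t^{2/3}}d_2\Big(\frac{\bR(s)}{\sqrt t},\ \frac{\bA(s+\sigma_t\xi)}{\sqrt t}+\bk_t\,\xi+\bG_t\Big),\qquad t\ge1,
\]
is bounded and tends to $0$. Under \eqref{eq:pmom}, $\delta(t)=O(t^{-\gamma})$ for some $\gamma\in(0,1)$.
\end{lemma}
{\bf Proof.} Let $|s-t|\le t^{2/3}$, and write $N=N(s)$ and $n=n(t)$. We use repeatedly that $\{N\ge k\}$ is determined by $\bZ_1,\dots,\bZ_{k-1}$. By \eqref{eq:lind} there is a $b$ with $\inf_k\E\min(T_k,b)>0$. Since $\sum_{k\le N}\min(T_k,b)\le s+b$, it follows that $\E N\le Kt$. Hence $\E U_N^2\le Kt$ and $\E|\bZ_N|^2\le\E\sum_{k\le N}|\bZ_k|^2\le Kt$. Next,
\begin{equation}\label{eq:ident}
\bR(s)=\bA(m_N)+\bW_N-\bX_N
\qquad\text{and}\qquad
|m_N-(s-U_N)|=S_N-s\le T_N .
\end{equation}
The second relation gives $|N-n|\le K|m_N-m_n|\le K(|U_N|+T_N+|s-t|+1)$, so $\E|N-n|\le Kt^{2/3}$. By orthogonality of martingale differences,
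\[
\E|U_N-U_n|^2+\E|\bW_N-\bW_n|^2\le K\,\E|N-n|\le Kt^{2/3}.
\]
Also, for any $y>0$,
\[
\E|\bZ_N|^2\le y^2+\sum_{k\le n}\E\big[|\bZ_k|^2;\,|\bZ_k|>y\big]+K\,\E|N-n| .
\]
Taking $y=\varepsilon\sqrt n$ with $\varepsilon$ arbitrarily small shows that $\E|\bZ_N|^2=o(t)$. Under \eqref{eq:pmom}, where we may assume $p\le3$, taking $y=t^{1/p}$ gives $O(t^{2/p})$. As $\bA$ is Lipschitz, \eqref{eq:ident} now shows that
\[
\E\big|\bR(s)-\bA(s-U_n)-\bW_n\big|^2
\]
is at most $Kt$, is $o(t)$, and under \eqref{eq:pmom} is $O(t^{2/p})$, all uniformly in $s$.

It remains to bound the $d_2$ distance between $(U_n,\bW_n)/\sqrt t$ and \eqref{eq:gauss}. Along any sequence on which their common covariance matrix converges, both have the same limit law, by Lindeberg's theorem. Their second moments converge to that of the limit, so the distance tends to $0$.

Under \eqref{eq:pmom}, convolve a $1$-Lipschitz function with a normal density of scale $\varepsilon$. This changes it by at most $K\varepsilon$, and the second order Taylor remainder of the result at an increment $y$ is at most $K\min(|y|^2/\varepsilon,|y|^3/\varepsilon^2)\le K\varepsilon^{1-p}|y|^p$. Replace the summands of $(U_n,\bW_n)/\sqrt t$ one at a time by centred normal vectors with the same covariances. The expectation of the original function changes in total by at most $K(\varepsilon+\varepsilon^{1-p}t^{1-p/2})$. With $\varepsilon=t^{1/p-1/2}$, Kantorovich duality gives a coupling whose $L^1$ error is $O(\varepsilon)$. Both vectors are bounded in $L^p$, by the Marcinkiewicz--Zygmund inequality. H\"older's inequality then bounds the $L^2$ error by a constant times a negative power of $t$.
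\halmos

For the next two lemmas, define
\[
Pf(z)\idef\int_{\mathbb R}f(w)\,\phi(w-z)\,\di w,\qquad z\in\mathbb C,
\]
whenever $P|f|$ is finite on $\mathbb R$. Then $Pf$ is entire, $Pf(x)=\E f(x+\xi)$ and $(Pf)'(x)=\E\xi f(x+\xi)$ for real $x$, and
\begin{equation}\label{eq:Pbound}
|Pf(x+\ii y)|\le e^{y^2/2}\,P|f|(x).
\end{equation}
The map $P$ is injective, because $e^{z^2/2}Pf(z)$ is the two-sided Laplace transform of $f\phi$.

\begin{lemma}\label{lem:rigid}
Let $f:\mathbb R\to\mathbb R$ be measurable, with $P(f^2)(x)\le K(1+x^2)^2$ for all real $x$. If $\Var f(x+\xi)$ does not depend on $x$, then $f$ is almost everywhere equal to an affine function.
\end{lemma}
{\bf Proof.} Let $u=Pf$ and let $c$ be the common variance. By analytic continuation,
\begin{equation}\label{eq:square}
u(z)^2=P(f^2)(z)-c,\qquad z\in\mathbb C .
\end{equation}
We use this identity to improve the growth bound on $u$ again and again. Define polynomials by $w_2(x)=K(1+x^2)^2+c$ and $w_{k+1}=\frac{k}{k-1}Pw_k+c$. We claim that
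\begin{equation}\label{eq:boot}
|u(x+\ii y)|^2\le w_k(x)\,e^{y^2/k},\qquad k=2,3,\dots.
\end{equation}
For $k=2$ this follows from \eqref{eq:Pbound} and \eqref{eq:square}. Assume it for some $k\ge2$. Then $\tilde f(z)\idef\E u(z+\ii\xi)$ is entire, and
\[
|\tilde f(x+\ii y)|^2\le w_k(x)\Big(\E e^{(y+\xi)^2/(2k)}\Big)^2=\frac{k}{k-1}\,w_k(x)\,e^{y^2/(k-1)} .
\]
If $\xi'$ is an independent copy of $\xi$, then $\xi'+\ii\xi$ has a rotation invariant law. The mean value property gives $P\tilde f(x)=\E u(x+\xi'+\ii\xi)=u(x)$, so $\tilde f=f$ almost everywhere on $\mathbb R$.

Since $\tilde f$ grows at most polynomially in each horizontal strip, the integral $P(f^2)(z)=\int\tilde f(w)^2\phi(w-z)\,\di w$ can be moved to any line $\operatorname{Im}w=y'$. This gives
\[
|P(f^2)(x+\ii y)|\le\frac{k}{k-1}\,Pw_k(x)\,\exp\Big(\frac{y'^2}{k-1}+\frac{(y-y')^2}{2}\Big).
\]
For $y'=y(k-1)/(k+1)$ the exponent equals $y^2/(k+1)$. By \eqref{eq:square}, this proves \eqref{eq:boot} for $k+1$.

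The recursion can be written as $w_{k+1}/k=P\big(w_k/(k-1)\big)+c/k$. Therefore
\[
w_k(x)\le(k-1)\big(\E w_2(x+\sqrt{k-2}\,\xi)+ck\big)\le Kk\,(k+x^2)^2 .
\]
Choosing $k=2+\lceil y^2\rceil$ in \eqref{eq:boot} gives $|u(z)|^2\le K(1+|z|)^6$, so $u$ is a polynomial. On the real line $|u'(x)|=|\Cov(\xi,f(x+\xi))|\le\sqrt c$. Hence $u$ is affine, so that $Pu=u=Pf$ and $f=u$ almost everywhere.
\halmos

The next lemma is the quantitative form of Lemma~\ref{lem:rigid}. It uses Bargmann's isometry \cite{bargmann}, which we recall. If $h=\sum_kc_k\,\mathrm{He}_k$ is the Hermite expansion of $h\in L^2(\phi)$, then $Ph(z)=\sum_kc_kz^k$. Let $\Gamma$ be the measure on $\mathbb C$ with density $\pi^{-1}e^{-|z|^2}$. The $z^k$ are orthogonal in $L^2(\Gamma)$, with squared norms $k!$. Hence
\begin{equation}\label{eq:barg}
\int|Ph|^2\,\di\Gamma=\E h(\xi)^2,
\qquad
\int|z|^2|Ph(z)|^2\,\Gamma(\di z)=\E h(\xi)^2+\E h'(\xi)^2,
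\end{equation}
the second identity for Lipschitz $h$.

\begin{lemma}\label{lem:stable}
There is an absolute constant $K_0$ with the following property. Let $g:\mathbb R\to\mathbb R$ be $1$-Lipschitz, let $v(x)=\Var g(x+\xi)$, and let $Y>0$. If $|v(x)-v(0)|\le e^{-Y^2}$ for $|x|\le Y$, then
\[
\inf_{\beta\in\mathbb R}\ \sd\big(g(\xi)-\beta\xi\big)\le K_0/Y .
\]
\end{lemma}
{\bf Proof.} Suppose not. Then there is a sequence of pairs $(g,Y)$ satisfying the hypothesis along which $Y\inf_\beta\sd(g(\xi)-\beta\xi)\to\infty$. Since $v\le1$, we have $Y\to\infty$. We suppress the index, take limits along this sequence, and discard finitely many terms when convenient. All constants are independent of the index.

\smallskip\noindent\emph{Step 1: normalization.}
Put $b=\sqrt{v(0)}\in(0,1]$, $r_\pm(x)=\sd(g(x+\xi)\mp b\xi)$ and $r=\min(r_+,r_-)$. These functions are continuous and at most $2$, and $Yr(0)\to\infty$. Let $x_0$ maximize $r(x)/(1+|x|)$, and set $r_0=r(x_0)$. Then
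\[
Yr_0\ge Yr(0)\to\infty,\qquad 1+|x_0|\le2/r(0)=o(Y),\qquad r(x_0+x)\le r_0(1+|x|).
\]
Replacing $g$ by $-g$ if necessary, assume that $r_0=r_+(x_0)$. We claim that
\begin{equation}\label{eq:rplus}
r_+(x_0+x)\le3r_0(1+|x|),\qquad x\in\mathbb R .
\end{equation}
This is clear if $r_+\le r_-$ at $x_0+x$. Otherwise $r_+=r_-$ at some point between $x_0$ and $x_0+x$. At that point $r^2=(r_+^2+r_-^2)/2=v+b^2$, so $b\le r_0(1+|x|)$. Now \eqref{eq:rplus} follows from $r_+\le r+2b$.

Define
\[
h(x)=\frac{g(x_0+x)-bx-Pg(x_0)}{r_0},\qquad u=Ph,\qquad\lambda=\frac b{r_0}\le Y .
\]
Then $u(0)=0$ and $\E h(\xi)^2=1$. By \eqref{eq:rplus}, $|u'(x)|\le\sd h(x+\xi)\le3(1+|x|)$, and hence
\begin{equation}\label{eq:hgrowth}
P(h^2)(x)\le K(1+x^2)^2,\qquad x\in\mathbb R .
\end{equation}
The Cauchy--Schwarz inequality, applied to $u(z)=\E h(\xi)e^{z\xi-z^2/2}$ and to its derivative, gives
\begin{equation}\label{eq:apriori}
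|u(z)|\le e^{|z|^2/2},\qquad|u'(z)|\le(1+|z|)\,e^{|z|^2/2}.
\end{equation}

\smallskip\noindent\emph{Step 2: a Riccati inequality on a large disc.}
Consider the entire function
\[
\Psi\idef P(h^2)-u^2+2\lambda u' .
\]
For real $x$ we have $v(x_0+x)=r_0^2\Var(h(x+\xi)+\lambda\xi)$, so $\Psi(x)=(v(x_0+x)-v(0))/r_0^2$. Thus $|\Psi|\le Y^2e^{-Y^2}$ on $[-Y/2,Y/2]$. By \eqref{eq:Pbound}, \eqref{eq:hgrowth} and \eqref{eq:apriori}, $|\Psi|\le KY^2e^{Y^2/4}$ on the disc $|z|\le Y/2$.

Split this disc into its upper and lower halves. There is an absolute $\varepsilon_0\in(0,1/2)$ such that, in each half, the diameter has harmonic measure at least $1/2$ from every point of $\mathcal D\idef\{|z|\le\varepsilon_0Y\}$. Subharmonicity of $\log|\Psi|$ gives
\[
\sup_{\mathcal D}|\Psi|\le KY^2e^{-Y^2/2+Y^2/8}\to0 .
\]
Using \eqref{eq:Pbound} and \eqref{eq:hgrowth} once more, we obtain a constant $K_1$ such that
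\begin{equation}\label{eq:ric}
|2\lambda u'(z)-u(z)^2|\le Q(|z|)\quad\text{for }z\in\mathcal D,\qquad\text{where }Q(s)\idef K_1e^{2s^2/3}.
\end{equation}

\smallskip\noindent\emph{Step 3: a bound that is uniform in $\lambda$.}
We show that
\begin{equation}\label{eq:dom}
|u(z)|^2\le K(1+|z|)^2e^{5|z|^2/6},\qquad z\in\mathcal D .
\end{equation}
Let $s=|z|$. If $\lambda\le s\sqrt{Q(s)}$, then \eqref{eq:ric} and \eqref{eq:apriori} give
\[
|u(z)|^2\le Q(s)+2s\sqrt{Q(s)}\,(1+s)\,e^{s^2/2},
\]
which implies \eqref{eq:dom}. If $\lambda>s\sqrt{Q(s)}$, we claim that $|u|^2<Q(s)$ on the segment $[0,z]$. Otherwise, since $u(0)=0$, there is a first point $z'$ of the segment at which $|u|^2=Q(s)$. By \eqref{eq:ric}, $|u'|\le Q(s)/\lambda$ on $[0,z']$. Thus $|u(z')|\le sQ(s)/\lambda<\sqrt{Q(s)}$, a contradiction. This proves \eqref{eq:dom}.

\smallskip\noindent\emph{Step 4: passage to the limit.}
The function $h$ is $(2/r_0)$-Lipschitz, so \eqref{eq:barg} gives
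\[
\int_{\mathbb C\setminus\mathcal D}|u|^2\,\di\Gamma\le\frac{1+4/r_0^2}{\varepsilon_0^2Y^2}\to0 .
\]
By \eqref{eq:apriori} and Montel's theorem, $u$ converges locally uniformly along a subsequence. The right side of \eqref{eq:dom} is $\Gamma$-integrable, so dominated convergence and the last display show that $u$ converges in $L^2(\Gamma)$. By \eqref{eq:barg}, $h$ converges in $L^2(\phi)$ to some $h_\infty$, with $\E h_\infty(\xi)=0$ and $\E h_\infty(\xi)^2=1$. The limit of $u$ is $u_\infty=Ph_\infty$.

For fixed real $x$, \eqref{eq:hgrowth} gives
\[
\int_{|w-x|>M}h(w)^2\phi(w-x)\,\di w\le Ke^{-M}\big(P(h^2)(x+1)+P(h^2)(x-1)\big)\le Ke^{-M}(1+x^2)^2 .
\]
Together with convergence in $L^2(\phi)$, this shows that $P(h^2)(x)\to P(h_\infty^2)(x)$. In particular, $h_\infty$ satisfies \eqref{eq:hgrowth}.

Pass to a further subsequence on which $\lambda\to\lambda_\infty\in[0,\infty]$, and recall that $\Psi(x)\to0$ for each $x$. If $\lambda_\infty=\infty$, dividing $\Psi$ by $\lambda$ gives $u_\infty'=0$. Then $h_\infty=0$, which is false. So $\lambda_\infty<\infty$, and $f(x)\idef h_\infty(x)+\lambda_\infty x$ satisfies $\Var f(x+\xi)=\lambda_\infty^2$ for all $x$. By Lemma~\ref{lem:rigid}, $f$ is affine, and its slope must be $\lambda_\infty$ or $-\lambda_\infty$. But
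\[
\sd\big(f(\xi)-\lambda_\infty\xi\big)=1
\qquad\text{and}\qquad
\sd\big(f(\xi)+\lambda_\infty\xi\big)=\lim r_-(x_0)/r_0\ge1,
\]
which excludes both slopes.
\halmos

To apply these lemmas to $\bR(\cdot)$, set
\[
\bg_t(x)\idef\frac{\bA(t+\sigma_tx)-\bA(t)}{\sqrt t}+\bk_t\,x .
\]
These functions vanish at $0$ and have a common Lipschitz constant $\Lambda\ge1$. For $s=t+\sigma_tx$, the approximating vector in Lemma~\ref{lem:red} differs from $\bg_t(x+\xi)+\bG_t$ by a constant. Hence $V(t)/t$ and $\rho(t)$ are bounded for $t\ge1$, and
\begin{equation}\label{eq:var}
\Big|\frac{V_i(t+\sigma_tx)}t-\Var g_{t,i}(x+\xi)-\Var G_{t,i}\Big|\le K\delta(t)
\qquad\text{if }|\sigma_tx|\le t^{2/3}.
\end{equation}

\medskip\noindent{\bf Proof of Theorem~\ref{thm1}.}
Every sequence of times tending to infinity has a subsequence along which $\sigma_t/\sqrt t\to\sigma$, $\bg_t\to\bg$ locally uniformly, and $\bG_t\Rightarrow\bG$. Here $\bG$ is centred normal, and we take it independent of $\xi$. Call $(\sigma,\bg,\bG)$ a \emph{limit triple}. By Lemma~\ref{lem:red} and the Lipschitz property of $\bA$, along such a subsequence and for each fixed $x$,
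\begin{equation}\label{eq:sublim}
\frac{\bR(t+\sigma x\sqrt t)-\E\bR(t+\sigma x\sqrt t)}{\sqrt t}\to\bg(x+\xi)-\E\bg(x+\xi)+\bG\qquad\text{in }d_2 .
\end{equation}
We show that each of (a)--(d) is equivalent to the statement
\begin{equation}\label{eq:aff}
\text{$\bg$ is affine in every limit triple.}
\end{equation}

If (a) holds, then \eqref{eq:sublim} shows that $\Var g_i(x+\xi)$ does not depend on $x$. Lemma~\ref{lem:rigid} gives \eqref{eq:aff}. Conversely, assume \eqref{eq:aff}. It suffices to check (a) along a subsequence with a limit triple. If $\sigma>0$, it follows from \eqref{eq:sublim}. If $\sigma=0$, Lemma~\ref{lem:red} gives $V_i(t+x\sqrt t)/t=\Var(\kappa_{t,i}\,\xi+G_{t,i})+o(1)$ for each $x$, and (a) follows again.

By \eqref{eq:sublim} with $x=0$, \eqref{eq:aff} implies (b). Also (b) implies (c), with $\bc(t)=\E\bR(t)$. Now assume (c). Tightness and the bound on $V(t)/t$ show that $(\bc(t)-\E\bR(t))/\sqrt t$ is bounded. Hence the limit in \eqref{eq:sublim} is normal for every $x$. Fix $i$ and put $Y_x=g_i(x+\xi)+G_i$. For real $x,x'$ and $q>1$, H\"older's inequality gives
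\[
\Prob(Y_x>y)=\E\big[e^{(x-x')\xi-(x-x')^2/2};\,Y_{x'}>y\big]\le K\,\Prob(Y_{x'}>y)^{1/q},
\]
with $K$ independent of $y$. Both variables are normal, so letting $y\to\infty$ gives $\Var Y_x\le q\Var Y_{x'}$. Let $q\downarrow1$ and interchange $x$ and $x'$. It follows that $\Var Y_x$ is constant, and Lemma~\ref{lem:rigid} gives \eqref{eq:aff}.

The expression in (d) equals $\sqrt t\,(\bg_t(x)-2\bg_t(0)+\bg_t(-x))$, so \eqref{eq:aff} implies (d). Conversely, fix $y$ and apply (d) at $t'=t+\sigma_ty$. Since $|n(t')-n(t)|=O(\sqrt t)$, we have $|\sigma_{t'}-\sigma_t|^2\le|\sigma_{t'}^2-\sigma_t^2|=O(\sqrt t)$. In the limit, $\bg(y+x)-2\bg(y)+\bg(y-x)=\mathbf 0$ for all $x$ and $y$. As $\bg$ is continuous, it is affine.

Finally, if $V(t)/t\to C$, then (a) holds, and (b) gives the stated normal limit. Conversely, suppose that $(\bR(t)-\bc(t))/\sqrt t$ converges in distribution. Then every limit in \eqref{eq:sublim} with $x=0$ is a translate of the limit law. All these limits have the same covariance matrix, so $V(t)/t$ converges.
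\halmos

\noindent{\bf Proof of Theorem~\ref{thm2}.}
We first note that, for every normal vector $\bG$,
\begin{equation}\label{eq:two}
\rho(t)\le2\,d_2\big(\bR(t)/\sqrt t,\ \bG\big).
\end{equation}
This is a known observation (see \cite{gelbrich}). Given a coupling of $\bR(t)/\sqrt t$ and $\bG$, the jointly normal pair with the same means and covariances has the same $L^2$ distance between its two components. The triangle inequality then gives \eqref{eq:two}.

Write $\omega=\omega(t)$, so that $1/t\le\omega<1$. Since $\rho$ is bounded, we may assume that $\omega$ is smaller than any given constant. Put $Y=c\sqrt{\log(1/\omega)}$, where $c>0$ is so small that $c^2<\gamma$ and $c\,\sigma_t\le\sqrt t$ for all $t\ge1$. For large $t$ we have $\sigma_tY\le\sqrt{t\log t}\le t^{2/3}$, and $\delta(t)\le K\omega^\gamma$. By \eqref{eq:var}, for $|x|\le Y$,
\[
|\Var g_{t,i}(x+\xi)-\Var g_{t,i}(\xi)|\le K\omega^\gamma\le\omega^{c^2}=e^{-Y^2}.
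\]
Apply Lemma~\ref{lem:stable} to each $g_{t,i}/\Lambda$. It shows that $\bg_t(\xi)$ is within $K/Y$ in $L^2$ of an affine function of $\xi$. Hence $\bg_t(\xi)+\bG_t$ is within $K/Y$ of a normal vector. By Lemma~\ref{lem:red} and \eqref{eq:two}, $\rho(t)\le K(1/Y+\omega^\gamma)$, which proves \eqref{eq:rate}. If $V(t)=Ct+O(t^{1-\eta})$, then $\omega(t)$ is eventually bounded by a negative power of $t$, and the stated rate follows.

We now verify the example \eqref{eq:ex}. The function $F$ is Lipschitz, so the rewards are bounded. We have $R(t)=F(\nu)$, where $\nu$ is Poisson with mean $t$. Put $\zeta=\nu-t$. The event $|\zeta|>t^{2/3}$ contributes less than any power of $t$ to the expectations below, so Taylor remainders need only be estimated for $|\zeta|\le t^{2/3}$.

First we show that, for $k\in\{1,2\}$ and $q\in\{\ell,\ell^2,B\ell\}$,
\begin{equation}\label{eq:osc}
\E q(\nu)\,e^{\ii k\theta(\nu)}=O(t^{-2}).
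\end{equation}
Let $\alpha=k/\ell(t)$ and write $q(t+y)e^{\ii k\theta(t+y)}=\psi(y)e^{\ii\alpha y}$. On $|y|\le t^{2/3}$, the $j$-th derivative of the phase $k\theta(t+y)-\alpha y$ is $O(t^{-7j/10})$ for each $j\ge1$, and $q^{(j)}(t+y)=O(t^{2-j})$. Thus $\psi^{(j)}(y)=O(t^{2-7j/10})$. Replacing $\psi$ by its Taylor polynomial of degree $19$ at $0$ costs $O(t^{-12}\,\E\zeta^{20})=O(t^{-2})$. For $j\le19$ and large $t$, differentiating the Poisson characteristic function gives
\[
|\E\zeta^je^{\ii\alpha\zeta}|\le Kt^{j}e^{-t(1-\cos\alpha)}\le Kt^{19}e^{-t\alpha^2/3}\le Kt^{-14}.
\]
The Taylor coefficients are $O(t^2)$, so \eqref{eq:osc} follows.

Next, $B''(s)$ and $(\ell^2)''(s)$ are $O(s^{-1}\log^{-2}s)$, and $B'''(s)=O(s^{-2}\log^{-2}s)$. Therefore $\E\ell(\nu)^2=\ell(t)^2+o(1)$, and $B(\nu)=B(t)+B'(t)\zeta+B''(t)\zeta^2/2$ up to an error that is $o(t^{-1/2})$ in $L^2$. Since $\E\zeta^2=\E\zeta^3=t$ and $\E\zeta^4=O(t^2)$,
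\[
\Var B(\nu)=t\,B'(t)^2+o(1)=t-\ell(t)^2/8+o(1).
\]
By \eqref{eq:osc}, the variable $\frac12\ell(\nu)\sin\theta(\nu)$ has variance $\ell(t)^2/8+o(1)$, and its covariance with $B(\nu)$ is $o(1)$. Hence $V(t)=t+o(1)$.

For the lower bound let $\Theta=\theta(t)+\zeta/\ell(t)$. For each integer $k\ne0$ we have $\E e^{\ii k\Theta}\to0$, so $\Theta$ is asymptotically uniform modulo $2\pi$. Also $\theta(\nu)-\Theta\to0$ and $\ell(\nu)/\ell(t)\to1$ in probability, and $B'(t)\to1$. The test function
\[
\chi(y)\idef\cos\Big(\theta(t)+\frac{y-B(t)}{B'(t)\,\ell(t)}\Big)
\]
therefore satisfies $\chi(R(t))-\cos(\Theta+\frac12\sin\Theta)\to0$ in probability. It follows that
\[
\E\chi(R(t))\to\frac1{2\pi}\int_0^{2\pi}\cos\big(u+\tfrac12\sin u\big)\,\di u
=-\frac1{2\pi}\int_0^{2\pi}\sin u\,\sin\big(\tfrac12\sin u\big)\,\di u<0 .
\]
Under a normal law with variance $V(t)$, the mean of $\chi$ tends to $0$, because $V(t)/\ell(t)^2\to\infty$. As $\chi$ is $(2/\ell(t))$-Lipschitz, we conclude that $\liminf\rho(t)\sqrt t/\ell(t)>0$.
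\halmos

\noindent{\bf Proof of Theorem~\ref{thm3}.}
Here $n(t)/t\to1/\mu$, $\bA(t)/t\to\ba$, and the covariance matrix of \eqref{eq:gauss} tends to $\mu^{-1}\sum_j\pi_j\Cov\big((T^{(j)},\bX^{(j)})\big)$. In particular $\sigma_t/\sqrt t\to\sigma>0$. Note that $\bD_n=\bA(m_n)-\ba\,m_n$, and that the increments of $m_n$ are bounded away from $0$ and $\infty$. Hence (c) is equivalent to
\begin{equation}\label{eq:slope}
\bA(t+x\sqrt t)-\bA(t)=\ba\,x\sqrt t+o(\sqrt t)\qquad\text{for every }x\in\mathbb R,
\end{equation}
since the Lipschitz property makes both conditions locally uniform in $x$.

If \eqref{eq:slope} holds, Lemma~\ref{lem:red} shows that the $d_2$ distance between $(\bR(t)-\bA(t))/\sqrt t$ and the normal vector $\ba\,\sigma_t\xi/\sqrt t+\bk_t\xi+\bG_t$ tends to $0$. The covariance matrix of the latter tends to $C$. Since $\bA(t)=\ba\,t+\bD_{n(t)}+O(1)$, we obtain $V(t)/t\to C$, \eqref{eq:clt} and (a). Theorem~\ref{thm1} shows that (a) implies (b).

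Assume (b). Then condition (a) of Theorem~\ref{thm1} holds, and so does \eqref{eq:aff}. Put $\boldsymbol\alpha(t)=(\bA(t+\sqrt t)-\bA(t))/\sqrt t$. As $\sigma>0$, \eqref{eq:aff} says that \eqref{eq:slope} holds with $\boldsymbol\alpha(t)$ in place of $\ba$. By Lemma~\ref{lem:red},
\[
\frac{V_i(t)}t-Q_i(\alpha_i(t))\to0,
\qquad\text{where}\quad
Q_i(y)\idef\mu^{-1}\sum_j\pi_j\Var\big(X_i^{(j)}-y\,T^{(j)}\big).
\]
The function $\alpha_i$ is bounded and continuous, so its limit points as $t\to\infty$ form an interval. By (b), $Q_i$ is constant on this interval. Since $Q_i$ is a quadratic with leading coefficient $\sigma^2>0$, the interval is a single point. Thus $\boldsymbol\alpha(t)$ converges. Summing the increments of $\bA$ along the sequence $t_{k+1}=t_k+\sqrt{t_k}$ identifies the limit as $\lim\bA(t)/t=\ba$. This proves \eqref{eq:slope}, and so (c).

If $\bD_n=o(\sqrt n)$, then (c) holds, and \eqref{eq:clt} gives the CLT with centring $\ba\,t$. Conversely, that CLT implies (a), and comparing it with \eqref{eq:clt} gives $\bD_n=o(\sqrt n)$.

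It remains to treat (d). Fix $h>0$, let $j$ be the non-lattice type, and put $q_n(y)=\Prob(y<S_n\le y+h)$. We use Stone's local limit theorem \cite{stone}: the probability that a sum of $k$ independent copies of $T^{(j)}$ lies in $(y,y+h]$ equals $h$ times the normal density at $y$ with the same mean and variance as the sum, up to an error $o(k^{-1/2})$ that is uniform in $y$. Apply this to the summands of type $j$ in $S_n$, and apply the ordinary CLT to the others. With $\tau^2=\mu\sigma^2$, this gives
\begin{equation}\label{eq:llt}
\sup_y\Big|\sqrt n\,q_n(y)-\frac h\tau\,\phi\Big(\frac{y-m_n}{\tau\sqrt n}\Big)\Big|\to0 .
\end{equation}
We also have
\begin{equation}\label{eq:tail}
q_n(y)\le K\sqrt n\,(y-m_n)^{-2}\qquad\text{for }|y-m_n|\ge2h .
\end{equation}
To see this, split $S_n$ into two sums that share the summands of type $j$ as equally as possible. If $S_n\in(y,y+h]$, one of the two is at least $|y-m_n|/4$ from its mean. This has probability at most $Kn(y-m_n)^{-2}$. Given its value, the other must lie in a specified interval of length $h$, which has probability at most $Kn^{-1/2}$.

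Now write
\[
\E\bR(t+h)-\E\bR(t)=\sum_{n\ge0}\E\big[\bX_{n+1}\,q_n(t-T_{n+1})\big].
\]
Fix $M\ge1$ and consider the terms with $|m_n-t|>M\sqrt t$. Split each expectation according to whether $T_{n+1}\le|m_n-t|/2$. By \eqref{eq:tail}, for large $t$ these terms total at most
\[
K\sum_{|m_n-t|>M\sqrt t}\frac{\sqrt n}{(m_n-t)^2}
+K\sum_{k}\E\big[|\bX^{(k)}|(1+T^{(k)});\,T^{(k)}>M\sqrt t/2\big]\le\frac KM+o(1),
\]
where $k$ runs over the types. There are $O(\sqrt t)$ other terms. By \eqref{eq:llt}, each equals
\[
\frac h{\sigma\sqrt t}\,\phi\Big(\frac{m_n-t}{\sigma\sqrt t}\Big)\,\E\bX_{n+1}+o(t^{-1/2}),
\]
uniformly in $n$. Since $\E\bX_{n+1}=\int_{m_n}^{m_{n+1}}\bA'(s)\,\di s$, letting $t\to\infty$ and then $M\to\infty$ gives
\[
\E\bR(t+h)-\E\bR(t)=h\,\E\bA'(t+\sigma\sqrt t\,\xi)+o(1)=h\,\E\xi\,\mathbf f_t(\xi)+o(1),
\]
where $\mathbf f_t(x)\idef(\bA(t+\sigma x\sqrt t)-\bA(t))/(\sigma\sqrt t)$ and the last step is integration by parts. By the Lipschitz property, the corresponding increment at time $t+\sigma x\sqrt t$ is $h\,(P\mathbf f_t)'(x)+o(1)$. Hence (d) holds if and only if every locally uniform limit point $\mathbf f$ of $\mathbf f_t$ satisfies $(P\mathbf f)'\equiv\ba$. Since $P$ is injective and $\mathbf f(0)=\mathbf 0$, this means that $\mathbf f(x)=\ba\,x$, which is \eqref{eq:slope}.
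\halmos

\section{Outlook}\label{sec:outlook}

In Theorem~\ref{thm1} and in the upper bound of Theorem~\ref{thm2}, independence of the cycles serves only to prove Lemma~\ref{lem:red} and to control the variances in \eqref{eq:gauss}. It is natural to ask for which weakly dependent, non-stationary cycles a second moment theorem remains true.

The constant in Lemma~\ref{lem:stable} comes from a compactness argument. An explicit value would be needed to use \eqref{eq:rate} as a numerical error bound. We have also not determined which orderings of finitely many types give a full expansion $V(t)=Ct+D+o(1)$. In the setting of Theorem~\ref{thm3}, any such ordering must satisfy condition (c) of that theorem.

\end{document}
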